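\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\lmd}{\textbf{LMD}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Minimax Regret and Violation for Web Links Selection with Multi-level Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A website displays $L$ out of $K$ links in each of $T$ rounds. It wants high
revenue and must keep the total click-through rate above a threshold. Clicks are
stochastic, and the revenue that follows a click may vary arbitrarily. For this
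problem, Cai, Chen, Huang and Lui obtained expected regret $O(LK\ln(K)T^{2/3})$
and expected violation $O(\sqrt{LK}\,T^{5/6})$. We give an algorithm that, with
probability $1-\delta$, has regret $O(\sqrt{KT(L+\ln(1/\delta))})$ and violation
$O(\sqrt{KT(L+\ln(eL)\ln(1/\delta))})$. For $K\ge 2L$, $\delta\le1/8$ and large
enough $T$, we prove that both bounds are optimal up to absolute constants. In
particular, the factor $\ln(eL)$ is necessary, even for algorithms that are
allowed regret $T/32$. In expectation we obtain regret $5\sqrt{KLT}$, which is of
optimal order, and violation $O(\sqrt{KT(L+\ln(eL)\ln T)})$. The latter is
optimal when $L$ is bounded or $L/\ln(eL)\ge\ln T$, and is within
$O(\sqrt{\ln\ln T})$ of optimal in between. No strictly feasible selection is
assumed to exist.
\end{abstract}

\section{Introduction}

A homepage has room for only a few links, and its operator asks two things of
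them. They should be clicked often, and the clicks should lead to revenue. Both
quantities can be measured only by displaying a link, and the most popular links
need not be the most profitable ones.

Cai, Chen, Huang and Lui~\cite{cai} modeled this task as a multiple-play bandit
with a stochastic first-level reward (the click) and a possibly non-stationary
second-level reward (the revenue after the click). An algorithm is judged by its
\emph{regret} in revenue and by its \emph{violation} of a threshold on the total
click-through rate (CTR). Their algorithm LExp makes both sub-linear. Later work
reached $\sqrt T$ up to logarithmic factors, for stationary
revenue~\cite{conucb} and for adversarial rewards with one play per
round~\cite{bernasconi,stradi}. Table~\ref{tab} lists the closest bounds.

\begin{table}[h]
\centering
\caption{Upper bounds, up to absolute constants}
\label{tab}
\begin{tabular}{llll}
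\toprule
 & Setting & Regret & Violation\\
\midrule
LExp~\cite{cai} & in expectation & $LK\ln(K)T^{2/3}$ & $\sqrt{LK}\,T^{5/6}$\\
Con-UCB~\cite{conucb} & prob.\ $1-\delta$, i.i.d.\ revenue & $L\sqrt{KT\ln(KT/\delta)}$ & $L\sqrt{KT\ln(KT/\delta)}$\\
Bernasconi et al.~\cite{bernasconi} & prob.\ $1-\delta$, $L=1$ & $\sqrt{KT\ln(K/\delta)}$ & $\sqrt{KT\ln(KT/\delta)}$\\
\midrule
Theorem~\ref{thm:upper}(a) & prob.\ $1-\delta$ & $\sqrt{KT(L+\ln(1/\delta))}$ & $\sqrt{KT(L+\ln(eL)\ln(1/\delta))}$\\
Theorem~\ref{thm:upper}(b) & in expectation & $\sqrt{KLT}$ & $\sqrt{KT(L+\ln(eL)\ln T)}$\\
\bottomrule
\end{tabular}
\end{table}

These later algorithms use a confidence interval that is valid for every arm in
every round. With $L$ plays, that approach multiplies $L$ by $\ln(KT/\delta)$
under the square root. It also provides more than is needed, since only the
\emph{total} CTR of the optimal selection has to be protected from
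underestimation. We determine the exact cost of protecting this total.

\noindent{\bf Contributions:}
(i)~We design an algorithm, \lmd{}, whose confidence bonus is shared among the
selected arms, and we prove the last two rows of Table~\ref{tab}
(Sec.~\ref{sec:alg}). It improves on Con-UCB by a polynomial factor in $L$ while
allowing arbitrary revenue, and it removes the factors $\ln K$ and $\ln T$ from
the high-probability bounds for $L=1$.
(ii)~We prove that both high-probability bounds are tight in $K$, $L$, $T$ and
$\delta$ (Sec.~\ref{sec:lower}). The optimal violation is therefore of strictly
larger order than the optimal regret in some regimes.
(iii)~In expectation, we determine the optimal regret up to a constant, and the
trade-off between regret and violation up to a factor $O(\sqrt{\ln\ln T})$.

\section{Model}

We recall the formulation of~\cite{cai} and then comment on deeper feedback
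structures.

\subsection{Bandit Formulation}

There are $K$ arms, one for each link. In round $t=1,\dots,T$ the algorithm
selects a set $\I_t$ of $L$ arms and observes $a_i^t,b_i^t\in[0,1]$ for
$i\in\I_t$. The compound reward of arm $i$ is $g_i^t=a_i^tb_i^t$. The first-level
rewards $a_i^t$ are independent across arms and rounds. Their law depends only on
$i$ and has unknown mean $a_i$. The second-level rewards form an arbitrary
process that is independent of the first-level rewards and of the algorithm's
random bits. We condition on this process and treat $(b_i^t)$ as a fixed unknown
array.

Let $\Hs_t$ be the history before $\I_t$ is drawn, let $\bm 1_{\I_t}$ be the
indicator vector of $\I_t$, and let $\bm x_t=\Ex[\bm 1_{\I_t}\mid\Hs_t]$. For a
threshold $h>0$, put
\[
\X=\{\bm x\in[0,1]^K:\bm 1\tr\bm x=L\},\qquad
\X^*=\{\bm x\in\X:\bm a\tr\bm x\ge h\}.
\]
An \emph{instance} consists of a threshold, first-level laws and an array
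$(b_i^t)$ such that $\X^*\neq\emptyset$. The algorithm knows $K,L,T$ and $h$.
With $\bar g_i^t=a_ib_i^t$, define
\[
R_T=\max_{\bm x\in\X^*}\sum_{t=1}^T\bar{\bm g}_t\tr(\bm x-\bm 1_{\I_t}),\qquad
V_T=\sum_{t=1}^T(h-\bm a\tr\bm 1_{\I_t}),\qquad
V_T^+=\sum_{t=1}^T[h-\bm a\tr\bm x_t]_+ .
\]
In $V_T^+$, a surplus in one round cannot offset a deficit in another. Our upper
bounds cover both notions of violation, and our lower bounds allow such offsets.

The measures used in~\cite{cai}, averaged over all rewards, are
\[
\mathrm{Reg}(T)=\Ex\Big[\max_{\bm x\in\X^*}\sum_t\bm g_t\tr(\bm x-\bm x_t)\Big],
\qquad
\mathrm{Vio}(T)=\Ex\Big[\sum_t(h-\bm a\tr\bm x_t)\Big]_+ .
\]
We have $\|\bm x\|_2\le\sqrt L$ on $\X$ and
$\Ex\|\sum_t(\bm g_t-\bar{\bm g}_t)\|_2^2\le KT/4$. The Jensen and
Cauchy--Schwarz inequalities thus give
\begin{equation}\label{eq:compare}
\Ex R_T\le\mathrm{Reg}(T)\le\Ex R_T+\tfrac12\sqrt{KLT},\qquad
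\Ex V_T\le\mathrm{Vio}(T)\le\Ex V_T^+ .
\end{equation}

\subsection{Generalization to $n$-level Feedback}

Suppose that a click leads through further pages whose links are given. The
normalized revenue of levels $2,\dots,n$ can then serve as $b_i^t$, provided that
it is independent of the first level. Our upper bounds apply without change. So
do the lower bounds, by setting the rewards of levels $3,\dots,n$ to one.

\section{Algorithm \& Analysis}\label{sec:alg}

This section describes \lmd{} (``$L$-play Mirror Descent'') and then bounds its
regret and violation.

\subsection{Constrained Bandit Algorithm}

As in~\cite{bernasconi,stradi}, we run mirror descent on a moving optimistic
estimate of $\X^*$. We use the regularizer $-2\sum_i\sqrt{x_i}$
of~\cite{moss,abl}, whose Bregman divergence is
\[
D(\bm q,\bm p)=\sum\nolimits_i(\sqrt{q_i}-\sqrt{p_i})^2/\sqrt{p_i},
\]
together with implicit exploration~\cite{neu}. The new component is the estimate
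of $\X^*$. For $\delta\in(0,1]$, set
\[
N=\frac{LT}{K},\qquad \ell=\ln(eL),\qquad \beta=\ln\frac8\delta,\qquad
\theta=\sqrt{\frac{\beta T}{K\ell}},\qquad \eta=\frac1{\sqrt T}.
\]
An arm that has been played $n$ times receives a bonus $w(n)$, and the selection
as a whole receives a slack $s$:
\begin{equation}\label{eq:bonus}
w(n)=\frac{N^{1/4}}{n^{3/4}}+\min\Big\{\sqrt{\frac{\beta\ell}{n}},\frac\theta n\Big\},
\qquad s=\frac{4L}{\sqrt N}+\frac{\beta}{2\theta}.
\end{equation}
In the spirit of MOSS~\cite{moss}, the first term of $w$ controls the
\emph{expected} underestimation of an arm. The term $\theta/n$ gives the
underestimation an exponential tail, so the errors of independent arms can be
added while paying for $\beta$ only once. The resulting indices need not be upper
confidence bounds for the individual arms.

\begin{algorithm}[h]
\caption{\lmd{} $(\delta,\gamma)$}
\begin{algorithmic}[1]
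\Statex \textbf{Init:} $\bm x_1=(L/K)\bm 1$, $\bm U_1=\bm 1$, $h_1=h$, $\X_1=\X$
\For{$t=1,\dots,T$}
\State $\I_t=\text{DependentRounding}(L,\bm x_t)$; observe $a_i^t,b_i^t$ for $i\in\I_t$
\State $\hat y_i^t=y_i^t/(x_i^t+\gamma)$ for $i\in\I_t$, where $y_i^t=1-a_i^tb_i^t$; $\hat y_i^t=0$ for $i\notin\I_t$
\For{$i=1,\dots,K$}
\State let $n$ be the number of plays of $i$ so far, and $\bar X_{i,n}$ their mean first-level reward
\State $U_i^{t+1}=\min\{1,\bar X_{i,n}+w(n)\}$ if $n\ge1$; otherwise $U_i^{t+1}=1$
\EndFor
\State $h_{t+1}=\min\{h,\max_{\bm x\in\X}\bm U_{t+1}\tr\bm x\}$, \quad
$\X_{t+1}=\{\bm x\in\X:\bm U_{t+1}\tr\bm x\ge h_{t+1}-s\}$
\State $\bm x_{t+1}=\argmin_{\bm x\in\X_{t+1}}\{\eta\,\hat{\bm y}_t\tr\bm x+D(\bm x,\bm x_t)\}$
\EndFor
\end{algorithmic}
\end{algorithm}

DependentRounding is the procedure of Gandhi et al.~\cite{gandhi}, which LExp
also uses. For $\bm x\in\X$ it returns a set $\I$ of size $L$ with
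$\Pb(i\in\I)=x_i$. It is proved in~\cite{gandhi} that, for every set $S$ of arms,
\begin{equation}\label{eq:negcor}
\Pb(S\subseteq\I)\le\prod_{i\in S}x_i,\qquad
\Pb(S\cap\I=\emptyset)\le\prod_{i\in S}(1-x_i).
\end{equation}

The last line of the algorithm is a separable convex program in $K$ variables.
Since $s>0$, the set $\X_{t+1}$ contains a point with positive coordinates: move
a maximizer of $\bm U_{t+1}\tr\bm x$ slightly toward $\bm x_1$. At any point with
a zero coordinate, the objective has derivative $-\infty$ in the direction of
that positive point. By induction, every $\bm x_t$ is well defined and positive.

\subsection{Regret and Violation Analysis}

\begin{theorem}\label{thm:upper}
Let $1\le L\le K$ and $\delta\in(0,1]$. The following hold on every instance.
\begin{enumerate}
\item[(a)] With $\gamma=\sqrt{\beta/(KT)}$, with probability at least $1-\delta$,
\begin{align*}
R_T&\le3\sqrt{KLT}+5\sqrt{KT\ln(8/\delta)},\\
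\max\{V_T,V_T^+\}&\le15\sqrt{KLT}+8\sqrt{KT\ln(eL)\ln(8/\delta)}.
\end{align*}
\item[(b)] With $\gamma=0$,
\[
\Ex R_T\le3\sqrt{KLT}+\delta LT,\qquad
\Ex V_T^+\le15\sqrt{KLT}+4\sqrt{KT\ln(eL)\ln(8/\delta)}.
\]
In particular, by \eqref{eq:compare}, the choice $\delta=\min\{1,N^{-1/2}\}$ gives
\[
\mathrm{Reg}(T)\le5\sqrt{KLT},\qquad
\mathrm{Vio}(T)\le15\sqrt{KLT}+4\sqrt{KT\ln(eL)\ln(8\sqrt T)}.
\]
\end{enumerate}
\end{theorem}

We fix some notation and prove three lemmas. Write $\Gamma_1=\sqrt{KLT}$ and
$\Gamma_2=\sqrt{KT\beta\ell}$. Each of $R_T,V_T,V_T^+$ is at most $LT$, so we may
assume $N\ge1$, and in part (a) also $\gamma\le1$. Note that
\[
K\sqrt N=LT/\sqrt N=\Gamma_1,\qquad K\theta\ell=T\beta/\theta=\Gamma_2 .
\]
The two terms of the minimum in \eqref{eq:bonus} cross at $n_0=N/(L\ell^2)\le N$.
The integral of this minimum over $(0,N]$ is therefore
$2\theta+\theta\ln(L\ell^2)$, which is at most $3\theta\ell$ because $\ell\le L$.
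Hence
\begin{equation}\label{eq:cost}
sT=4\Gamma_1+\tfrac12\Gamma_2,\qquad K\int_0^Nw(n)\,dn\le4\Gamma_1+3\Gamma_2 .
\end{equation}

Let $\bm u$ be a vertex of $\X^*$ that attains the maximum in $R_T$. It is
deterministic. At least $K-2$ box constraints are tight at a vertex, so $\bm u$
has at most two fractional coordinates and at most $L+1$ nonzero ones.

We generate the first-level rewards from an independent array $(X_{i,n})$, where
$X_{i,n}$ is revealed at the $n$th play of arm $i$. This does not change the law
of the interaction. Define
\[
Z_i=\max_{1\le n\le T}[a_i-\bar X_{i,n}-w(n)]_+,\qquad G=\{\bm u\tr\bm Z\le s\}.
\]
For every $t$ we have $\bm U_t\ge\bm a-\bm Z$, and so
$\bm U_t\tr\bm u\ge h-\bm u\tr\bm Z$. Consequently,
\begin{equation}\label{eq:feasible}
h_t\ge h-\bm u\tr\bm Z\ \text{ always},\qquad\text{and}\qquad
\bm u\in\X_t\ \text{ for all $t$ on }G .
\end{equation}

\begin{lemma}\label{lem:shared}
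$\Ex Z_i\le4/\sqrt N$ for every $i$, and $\Pb(G^c)\le3e^{-\beta}$.
\end{lemma}

\begin{proof}
Fix $i$, and put $Q_n=n(a_i-\bar X_{i,n})$ and $f(n)=(Nn)^{1/4}$. Hoeffding's
maximal inequality gives $\Pb(\max_{n<2m}Q_n\ge y)\le e^{-y^2/m}$ for $y\ge0$.
Below, $m$ ranges over $1,2,4,\dots$, and $v_m=f(m)^2/m=\sqrt{N/m}$.

For $c\ge0$, let $Y_i(c)=\max_{n\le T}[Q_n-f(n)-c]_+/n$. A union bound over the
blocks $m\le n<2m$ shows that, for $z\ge0$,
\[
\Pb(Y_i(c)>z)\le\sum_m e^{-(f(m)+c+zm)^2/m}\le e^{-2cz}\sum_me^{-v_m-z^2m}.
\]
The intervals $(v_m/\sqrt2,v_m]$ are disjoint, and the integral of $e^{-v}$ over
such an interval is at least $(1-2^{-1/2})v_me^{-v_m}$. Thus
$\sum_mv_me^{-v_m}\le2+\sqrt2$, and
\begin{equation}\label{eq:tail}
\int_0^\infty e^{2cz}\,\Pb(Y_i(c)>z)\,dz
\le\frac{\sqrt\pi}{2\sqrt N}\sum_mv_me^{-v_m}\le\frac4{\sqrt N}.
\end{equation}
Since $Z_i\le Y_i(0)$, the case $c=0$ proves the first claim.

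With $c=\theta$, \eqref{eq:tail} gives
$\Ex e^{2\theta Y_i(\theta)}\le1+8\theta/\sqrt N$. As $u_i\in[0,1]$, Jensen's
inequality yields $\Ex e^{2\theta u_iY_i(\theta)}\le e^{8\theta u_i/\sqrt N}$. The
variables $Y_i(\theta)$ are independent, so
\[
\Pb\Big(\sum\nolimits_iu_iY_i(\theta)>s\Big)\le e^{8\theta L/\sqrt N-2\theta s}=e^{-\beta}.
\]
Finally, $Z_i\le Y_i(\theta)$ unless $Q_n>f(n)+\sqrt{\beta\ell n}$ for some
$n\le n_0\le N$. Using the same blocks, this exception has probability at most
\[
\sum_{m\le N}e^{-v_m-\beta\ell}\le e^{-\beta\ell}\sum_{j\ge0}e^{-2^{j/2}}
\le e^{-\beta\ell}\le e^{-\beta}/L .
\]
A union bound over the at most $2L$ arms in the support of $\bm u$ completes the
proof.
\end{proof}

Negative correlation keeps a factor $L$ out of the remaining deviation terms.
Part (ii) of the next lemma adapts Neu's argument~\cite{neu} to dependent
rounding. Write $\bar{\bm y}_t=\bm 1-\bar{\bm g}_t$.

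\begin{lemma}\label{lem:conc}
Let $\bm\alpha_t\in[0,1]^K$ be $\Hs_t$-measurable. Each of the following holds
with probability at least $1-e^{-\beta}$, the second one for $\gamma>0$:
\[
\text{(i)}\ \sum_t\bm\alpha_t\tr(\bm x_t-\bm 1_{\I_t})\le\sqrt{2LT\beta},\qquad
\text{(ii)}\ \sum_t\bm\alpha_t\tr(\hat{\bm y}_t-\bar{\bm y}_t)\le\beta/\gamma .
\]
\end{lemma}

\begin{proof}
We condition on $\Hs_t$, drop the index $t$, and let $\chi_i$ indicate $i\in\I$.

(i) For $\zeta>0$, we have
$e^{-\zeta\alpha_i\chi_i}=e^{-\zeta\alpha_i}+(1-e^{-\zeta\alpha_i})(1-\chi_i)$,
with nonnegative coefficients. Expanding the product over $i$ and applying
\eqref{eq:negcor} gives
\[
\Ex e^{-\zeta\bm\alpha\tr\bm 1_\I}\le\prod_i\big(1-x_i(1-e^{-\zeta\alpha_i})\big)
\le e^{-\zeta\bm\alpha\tr\bm x+\zeta^2L/2}.
\]
Iterate over the rounds and apply Markov's inequality. With probability at least
$1-e^{-\beta}$, the sum in (i) is at most $\zeta LT/2+\beta/\zeta$. Take
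$\zeta=\sqrt{2\beta/(LT)}$.

(ii) Put $z_i=\gamma\alpha_iy_i\chi_i/x_i$. Since $\alpha_iy_i\le1$, we have
$\gamma\alpha_i\hat y_i\le z_i/(1+z_i)\le\ln(1+z_i)$. Given $\I$, the observed
$y_i$ are independent with means $\bar y_i$. Expanding the product and applying
\eqref{eq:negcor} again,
\[
\Ex e^{\gamma\bm\alpha\tr\hat{\bm y}}
\le\Ex\prod_i(1+\gamma\alpha_i\bar y_i\chi_i/x_i)
\le\prod_i(1+\gamma\alpha_i\bar y_i)\le e^{\gamma\bm\alpha\tr\bar{\bm y}} .
\]
Iteration and Markov's inequality give the claim.
\end{proof}

The third lemma is the usual mirror descent estimate. Square roots of vectors are
taken coordinatewise.

\begin{lemma}\label{lem:md}
On every sample path with $\bm u\in\X_1\cap\dots\cap\X_\sigma$,
\[
\sum_{t\le\sigma}\hat{\bm y}_t\tr(\bm x_t-\bm u)
\le2\Gamma_1+\eta\sum_{t\le\sigma}\hat{\bm y}_t\tr\sqrt{\bm x_t}.
\]
\end{lemma}

\begin{proof}
The point $\bm x_{\sigma+1}$ does not occur in the claim, so we may redefine it
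as the minimizer over all of $\X$. For $t\le\sigma$, first-order optimality gives
\[
\eta\,\hat{\bm y}_t\tr(\bm x_{t+1}-\bm u)
\le D(\bm u,\bm x_t)-D(\bm u,\bm x_{t+1})-D(\bm x_{t+1},\bm x_t).
\]
For $p>0$ and $q,z\ge0$, the inequality $p-q\le2\sqrt p(\sqrt p-\sqrt q)$ and
completing the square give
\[
z(p-q)-(\sqrt p-\sqrt q)^2/\sqrt p\le z^2p^{3/2}.
\]
Apply this with $p=x_i^t$, $q=x_i^{t+1}$ and $z=\eta\hat y_i^t$. Since
$x_i^t\hat y_i^t\le1$, we obtain
\[
\eta\,\hat{\bm y}_t\tr(\bm x_t-\bm u)
\le D(\bm u,\bm x_t)-D(\bm u,\bm x_{t+1})+\eta^2\hat{\bm y}_t\tr\sqrt{\bm x_t}.
\]
Sum over $t$, and use
$D(\bm u,\bm x_1)\le\sum_i(u_i\sqrt{K/L}+\sqrt{L/K})=2\sqrt{KL}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Regret.} Let $\sigma$ be the largest $t\le T$ with
$\bm u\in\X_1\cap\dots\cap\X_t$. The event $\{\sigma\ge t\}$ is
$\Hs_t$-measurable, and $\sigma=T$ on $G$ by \eqref{eq:feasible}. Put
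\[
\bm c_t=\bm u+\gamma\bm 1+\eta\sqrt{\bm x_t}\in[0,3]^K,\qquad
\xi_t=\sum_{i\in\I_t}(\bar y_i^t-y_i^t).
\]
The regret of round $t$ equals
\[
\bar{\bm y}_t\tr(\bm 1_{\I_t}-\bm u)
=\xi_t+\hat{\bm y}_t\tr(\bm x_t+\gamma\bm 1)-\bar{\bm y}_t\tr\bm u .
\]
Lemma~\ref{lem:md} and the bound $\bm 1\tr\sqrt{\bm x_t}\le\sqrt{KL}$ now give
\begin{equation}\label{eq:regret}
R_T\le3\Gamma_1+\gamma KT+\sum_{t\le\sigma}\xi_t
+\sum_{t\le\sigma}\bm c_t\tr(\hat{\bm y}_t-\bar{\bm y}_t)+L(T-\sigma).
\end{equation}
If $\gamma=0$, both sums are stopped martingales and have mean zero. By
Lemma~\ref{lem:shared}, the last term has mean at most $3e^{-\beta}LT\le\delta LT$.
This proves the regret bound in (b).

For (a), $\sum_{t\le T}\xi_t$ is a sum of $LT$ martingale differences, each with
range of length at most one. By the Azuma--Hoeffding inequality, it exceeds
$\sqrt{LT\beta/2}$ with probability at most $e^{-\beta}$. Apply
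Lemma~\ref{lem:conc}(ii) to $\bm c_t/3$. On $G$, outside these two failure events,
\[
R_T\le3\Gamma_1+\gamma KT+\sqrt{LT\beta/2}+3\beta/\gamma\le3\Gamma_1+5\sqrt{KT\beta}.
\]

\emph{Violation.} Let $\bm d_t=[\bm U_t-\bm a]_+\in[0,1]^K$. Since
$\bm x_t\in\X_t$, \eqref{eq:feasible} implies
\begin{equation}\label{eq:vio}
V_T^+\le T\,\bm u\tr\bm Z+sT+\sum_t\bm d_t\tr\bm x_t .
\end{equation}
Let $n_i$ be the total number of plays of arm $i$, and define
\[
W=\sum_{i=1}^K\sum_{n=1}^T[\bar X_{i,n}-a_i-N^{-1/2}]_+ .
\]
The first play of each arm contributes at most one to
$\sum_t\bm d_t\tr\bm 1_{\I_t}$. The function $w$ is decreasing, so its integral
is concave. Using $\sum_in_i=KN$, $K\le\Gamma_1$ and \eqref{eq:cost}, we get
\begin{equation}\label{eq:played}
\sum_t\bm d_t\tr\bm 1_{\I_t}
\le K+\sum_i\int_0^{n_i}w(n)\,dn+\frac{LT}{\sqrt N}+W
\le6\Gamma_1+3\Gamma_2+W .
\end{equation}
By Hoeffding's inequality,
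\[
\Ex W\le K\int_{N^{-1/2}}^\infty\sum_{n\ge1}e^{-2nz^2}\,dz
\le K\int_{N^{-1/2}}^\infty\frac{dz}{2z^2}=\frac{\Gamma_1}2 .
\]
Also $\Ex[\bm d_t\tr\bm x_t]=\Ex[\bm d_t\tr\bm 1_{\I_t}]$, and
$T\,\Ex[\bm u\tr\bm Z]\le4\Gamma_1$ by Lemma~\ref{lem:shared}. Taking
expectations in \eqref{eq:vio} gives $\Ex V_T^+\le14.5\,\Gamma_1+3.5\,\Gamma_2$,
which completes (b).

For (a), changing $X_{i,j}$ changes $W$ by at most $\sum_{n=j}^T1/n$, and
\[
\sum_{j=1}^T\Big(\sum_{n=j}^T\frac1n\Big)^2=\sum_{n,n'\le T}\frac1{\max\{n,n'\}}\le2T .
\]
McDiarmid's inequality therefore gives $W\le\Gamma_1/2+\sqrt{KT\beta}$ with
probability at least $1-e^{-\beta}$. Note that
$V_T\le V_T^++\sum_t\bm a\tr(\bm x_t-\bm 1_{\I_t})$, and apply
Lemma~\ref{lem:conc}(i) once to $\bm d_t$ and once to $\bm a$. On $G$, outside
these three failure events, \eqref{eq:vio} and \eqref{eq:played} yield
\[
\max\{V_T,V_T^+\}\le2sT+6.5\,\Gamma_1+3\Gamma_2+\sqrt{KT\beta}+2\sqrt{2LT\beta}
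\le15\Gamma_1+8\Gamma_2 .
\]
The total failure probability is at most $(3+2+3)e^{-\beta}=\delta$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now compare \lmd{} with all other algorithms, which may depend on every
parameter in the following statement. Every first-level law used in this section
is Bernoulli or constant, and so has finite support as required in~\cite{cai}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for $K\ge2L$.
\begin{enumerate}
\item[(a)] Let $\delta\le1/8$ and $T\ge K\ln(1/\delta)$. Suppose that an algorithm
satisfies $\Pb(R_T\le R,\ V_T\le V)\ge1-\delta$ on every instance. Then
\[
R\ge c\sqrt{KT(L+\ln(1/\delta))}.
\]
If $R\le T/32$, then also
\[
V\ge c\sqrt{KT(L+\ln(eL)\ln(1/\delta))}.
\]
\item[(b)] Let $LT\ge K$. Suppose that an algorithm satisfies $\Ex R_T\le R$ and
$\Ex V_T\le V$ on every instance. Then $\min\{R,V\}\ge c\sqrt{KLT}$. If
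$\sqrt{KLT}\le R\le LT$, then also
\[
V\ge c\sqrt{KT(L+\ln(LT/R))}.
\]
\end{enumerate}
\end{theorem}

The regret bound in Theorem~\ref{thm:upper}(a) is below $T/32$ once
$T\ge CK(L+\ln(1/\delta))$ for an absolute constant $C$. In this range the two
parts (a) match.

For the parts (b), fix a regret budget $R$ with $4\Gamma_1\le R\le LT$, put
$\rho=\ln(LT/R)$, and run \lmd{} with $\delta=R/(4LT)$. Up to constants, the
smallest achievable expected violation lies between
\[
\sqrt{KT(L+\rho)}\qquad\text{and}\qquad\sqrt{KT(L+\ell\rho)}.
\]
These have the same order if $L$ is bounded or $L\ge\ell\rho$. In general,
$\ell\rho\le L+\rho\ln(e\rho)$ and $\rho\le\ln T$, so their ratio is
$O(\sqrt{\ln\ln T})$.

\subsection{Two Lemmas}

The first lemma is a version of the standard $\sqrt{KLT}$
bound~\cite{auer,toprank}. We prove it in the form that we need.

\begin{lemma}\label{lem:basic}
Let $K\ge2L$ and $N\ge1$. For every algorithm there is an instance on which
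$R_T=V_T\ge0$ always and $\Pb(R_T>\Gamma_1/128)\ge1/7$.
\end{lemma}

\begin{proof}
Let $\varepsilon=1/(16\sqrt N)$, $h=L/2$ and $b_i^t=1$. Under $\Pb_S$, the arms in
$S$ are Bernoulli$(1/2)$ and the others are Bernoulli$(1/2-\varepsilon)$. Let
$J_S$ count the plays outside $S$. If $|S|=L$, this is an instance with
$R_T=V_T=\varepsilon J_S$.

For $|S'|=L-1$ and $i\notin S'$, let $\phi(S',i)=n_i/T$ if
$J_{S'\cup\{i\}}\le LT/4$, and let $\phi(S',i)=0$ otherwise. If some $\phi(S',i)$
is nonzero, then $J_{S'}\le T+LT/4$. Hence the average of $\phi(S',i)$ over
$i\notin S'$ is always at most $(1+L/4)/(L+1)\le5/8$.

By the chain rule,
$\mathrm{KL}(\Pb_{S'}\|\Pb_{S'\cup\{i\}})\le4\varepsilon^2\Ex_{S'}n_i$. The average
of this bound over $i\notin S'$ is at most $8\varepsilon^2N=1/32$. By Pinsker's
inequality, the average of $\Ex_{S'\cup\{i\}}\phi(S',i)$ over all pairs $(S',i)$
is at most $5/8+1/8=3/4$.

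Now group the pairs by $S=S'\cup\{i\}$. On the event $J_S\le LT/8$, the average
of $\phi(S\setminus\{i\},i)$ over $i\in S$ is at least $7/8$. Thus some $S$ has
$\Pb_S(J_S\le LT/8)\le6/7$. Since $\varepsilon LT/8=\Gamma_1/128$, the claim
follows.
\end{proof}

Call arms $1,\dots,L$ the \emph{core} arms and the other $K-L\ge K/2$ arms the
\emph{spare} arms. Let $J_t$ count the plays of spare arms in rounds $1,\dots,t$.
The next lemma applies even to events of small probability, which we need when an
event is split among several phases.

\begin{lemma}\label{lem:change}
Let all spare arms be Bernoulli$(1/2)$ under $\Pb_0$. Fix $1\le k\le L$,
$0<d\le1/4$ and $t_0\le T$. For each set $S$ of $k$ spare arms, obtain $\Pb_S$ by
raising their means to $1/2+d$, and possibly changing the second-level rewards
after round $t_0$. Let $\sigma\le t_0$ be a stopping time with $J_\sigma\le m$
always. If $E$ is determined by rounds $1,\dots,\sigma$ and $\Pb_0(E)\ge q>0$, then
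\[
\max_S\Pb_S(E)\ge\exp(-\nu-1/q),\qquad\text{where }\nu=16d^2km/K .
\]
\end{lemma}

\begin{proof}
We may take $q=\Pb_0(E)$. Let $n_S$ count the plays of arms in $S$ through round
$\sigma$, and let $M_S$ be the sum of $2a_i^t-1$ over these plays. Optional
stopping gives $\Ex_0M_S^2=\Ex_0n_S$. The log-likelihood ratio of $\Pb_0$ to
$\Pb_S$ through round $\sigma$ is
\[
\Lambda_S=-\tfrac12\ln(1-4d^2)\,n_S-\artanh(2d)\,M_S
\le\tfrac83d^2n_S+\tfrac83d\,|M_S| .
\]
On every path, the average of $n_S$ over $S$ is at most $\bar n=2km/K$. By
Cauchy--Schwarz, the average of $\Ex_0[\Lambda_S\mid E]$ over $S$ is therefore at
most
\[
\tfrac83d^2\bar n+\tfrac83d\sqrt{\bar n/q}\le\nu/3+\sqrt{\nu/q}\le\nu+1/(2q).
\]
Jensen's inequality gives
$\Pb_S(E)=q\,\Ex_0[e^{-\Lambda_S}\mid E]\ge q\exp(-\Ex_0[\Lambda_S\mid E])$.
It remains to use $q\ge e^{-1/(2q)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

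\begin{proof}[Proof of part (a)]
Put $\lambda=\ln(1/\delta)$. Lemma~\ref{lem:basic} gives
$\min\{R,V\}\ge\Gamma_1/128$, so it remains to obtain the terms involving
$\lambda$.

\emph{Regret.} We use the two-instance argument of~\cite{gl}. We may assume
$\lambda\ge3$. Let $\varepsilon=\sqrt{\lambda K/T}/(16L)$, $h=L/2$ and $b_i^t=1$,
and give the core arms the constant first-level reward $1/2+\varepsilon$. Use
Lemma~\ref{lem:change} with $k=L$, $d=2\varepsilon$, $\sigma=t_0=T$ and $m=LT$, so
that $\nu=\lambda/4$.

Under $\Pb_0$ we have $R_T=\varepsilon J_T$, and under $\Pb_S$ we have
$R_T\ge\varepsilon(LT-J_T)$. Suppose that $R<\varepsilon LT/2$. Then
$E=\{J_T\le LT/2\}$ satisfies $\Pb_0(E)\ge1/2$, and $\Pb_S(E)\le\delta$ for all
$S$. The lemma gives $\lambda\le\lambda/4+2$, a contradiction. Hence
$R\ge\sqrt{KT\lambda}/32$.

\emph{Violation.} The construction has about $\ln L$ phases. The regret guarantee
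limits the algorithm to about $k_p$ spare arms per round in phase $p$, until it
has ruled out that $k_p$ unknown spare arms have a higher CTR. Both $k_p$ and the
revenue double from each phase to the next, so the algorithm faces a new test of
this kind in every phase.

\emph{Step 1: the base instance.} Let $P=1+\lfloor\log_8L\rfloor$. Then
$\ell\le4P$ and $P^2\le8^{P-1}\le L$. If $\lambda<3P$, then $\ell\lambda\le12L$
and we are done. Assume from now on that $\lambda\ge3P$.

Put $\tau=T/P\ge1$. Phase $p\in\{1,\dots,P\}$ consists of the rounds in
$((p-1)\tau,p\tau]$, of which there are at most $2\tau$. Define
\[
\varepsilon_p=2^{p-P},\qquad k_p=2^{p+2P-3},\qquad
\Delta=\frac1{256L}\sqrt{\frac{\lambda KP}{T}} .
\]
Each $k_p$ is an integer, and
\begin{equation}\label{eq:scales}
P\le k_p\le L,\qquad \varepsilon_pk_p\ge2^{P-1}\ge P,\qquad \Delta\le1/4 .
\end{equation}
Let $h=L/2$. Under $\Pb_0$, the spare arms are Bernoulli$(1/2)$ and have
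second-level reward $0$. The core arms have the constant first-level reward
$r=1/2-\Delta\ge1/4$, and their second-level reward in phase $p$ is
$\varepsilon_p$. Any $L$ spare arms form a feasible selection, and
$V_T=\Delta(LT-J_T)$.

\emph{Step 2: a phase with many spare plays.} Suppose that $V<\Delta LT/2$. With
$\Pb_0$-probability at least $1/2$, we then have $J_T>LT/2\ge k_P\tau/2$. Let
$\sigma_0$ be the first round $t$ with $J_t>k_{p(t)}\tau/2$, where $p(t)$ is the
phase of $t$, and let $\sigma_0=\infty$ if there is none. For some $p$, the event
$E$ that $\sigma_0$ lies in phase $p$ satisfies $\Pb_0(E)\ge1/(2P)$. Fix this $p$.

On $E$, at most $k_p\tau/4$ spare plays occur before phase $p$, so more than
$k_p\tau/4$ occur during it. Let $t_0$ be the last round of phase $p$, and let
$\sigma=\min\{\sigma_0,t_0\}$. Since $k_p\tau\ge T\ge2L$, we always have
\[
J_\sigma\le k_p\tau/2+L\le k_p\tau .
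\]

\emph{Step 3: the alternatives.} For a set $S$ of $k_p$ spare arms, define
$\Pb_S$ by raising their means by
\[
d=\frac{32\Delta L}{k_p}=\frac1{8k_p}\sqrt{\frac{\lambda KP}{T}}\le\frac18
\]
and setting all second-level rewards after round $t_0$ to zero. Let $\bm x\in\X$
put weight $1/32$ on each arm of $S$ and weight $1-k_p/(32L)$ on each core arm.
Under $\Pb_S$,
\[
\bm a\tr\bm x=L/2+k_pd/32-\Delta(L-k_p/32)\ge h,
\]
so $\bm x$ is feasible. In a round of phase $p'\le p$ with $j$ spare plays,
$\bm x$ earns $r\varepsilon_{p'}(j-k_p/32)$ more than the algorithm. We have
$\sum_{p'\le p}\varepsilon_{p'}\le2\varepsilon_p$. On $E$, \eqref{eq:scales}
therefore gives
\[
R_T>r\Big(\varepsilon_p\frac{k_p\tau}4-\frac{k_p}{32}\cdot2\tau\cdot2\varepsilon_p\Big)
=\frac{r\varepsilon_pk_p\tau}8\ge\frac T{32}\ge R .
\]
Hence $\Pb_S(E)\le\delta$ for every $S$.

\emph{Step 4: change of measure.} Apply Lemma~\ref{lem:change} with $k=k_p$,
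$m=k_p\tau$ and $q=1/(2P)$. Here $\nu=16d^2k_p^2\tau/K=\lambda/4$, whichever phase
was chosen. We get $\lambda\le\lambda/4+2P$, which contradicts $\lambda\ge3P$.
Therefore
\[
V\ge\Delta LT/2=\sqrt{KT\lambda P}/512\ge\sqrt{KT\lambda\ell}/1024 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Lemma~\ref{lem:basic} gives $\min\{R,V\}\ge\Gamma_1/896$. For the last claim, we
may thus assume that $\lambda:=\ln(LT/(4R))\ge3$. Since $R\ge\Gamma_1$, we have
$\lambda\le N$, and so $\Delta:=\sqrt{\lambda K/T}/(8L)\le1/8$.

Let $h=L(1/2+\Delta)$. Give the core arms the constant first-level reward
$1/2+\Delta$ and second-level reward $0$. Give the spare arms second-level reward
$1$. Use Lemma~\ref{lem:change} with $k=L$, $d=\Delta$, $\sigma=t_0=T$ and $m=LT$,
so that $\nu=\lambda/4$.

Under $\Pb_S$, the selection $S$ is feasible and its arms have the largest mean
compound reward. Hence $R_T\ge(LT-J_T)/2\ge0$. By Markov's inequality, the event
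$E=\{J_T\le LT/2\}$ satisfies $\Pb_S(E)\le4R/(LT)=e^{-\lambda}$. If
$\Pb_0(E)\ge1/2$, the lemma would give $\lambda\le\lambda/4+2$, which is false.
So $\Pb_0(E)<1/2$. Under $\Pb_0$ we have $V_T=\Delta J_T$, and therefore
$V\ge\Delta LT/4=\sqrt{KT\lambda}/32$.
\end{proof}

\section{Related Work}

One approach to long-term constraints is Lagrangian. LExp~\cite{cai} belongs to
this family and combines a regularized dual variable with
Exp3.M~\cite{uchiya}. For online convex optimization with stochastic constraints,
Yu, Lee and Lee~\cite{yu} recently obtained expected regret $O(\sqrt T)$ and
expected violation $O(\sqrt T\log T)$ without strict feasibility.

A second approach, which we follow, estimates the feasible set optimistically.
Con-UCB~\cite{conucb} does this for links selection with i.i.d.\ revenue.
Bernasconi et al.~\cite{bernasconi} and Stradi et al.~\cite{stradi} combine
optimistic sets with mirror descent to handle adversarial rewards, and they also
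control the violation without offsets. Their results and those
of~\cite{stradi26} cover settings that we do not treat, including several
constraints, Markov decision processes and non-stationary constraints. They
establish the order $\sqrt T$ up to logarithmic factors, but they do not determine
the joint dependence on $L$ and $\delta$.

Without a constraint, the expected regret $O(\sqrt{KLT})$ is due to Audibert,
Bubeck and Lugosi~\cite{abl}. High-probability upper and lower bounds for one
play appear in~\cite{neu,gl}. Bacchiocchi, Cesari and Colomboni~\cite{mset} prove
a tight rate with an additive confidence term for unconstrained $m$-set bandits.
The idea of sharing confidence among independent arms comes from stochastic
semi-bandits~\cite{combes,degenne}, where it is implemented with indices that are
nonlinear in the selection. The bonus \eqref{eq:bonus} keeps the estimated
constraint linear, so the mirror descent step remains a convex program.

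\section{Conclusion}

For $K\ge2L$ and large enough $T$, we have determined the high-probability minimax
regret and violation of web links selection up to absolute constants. One
algorithm attains both. The confidence level enters the regret through
$L+\ln(1/\delta)$ and the violation through $L+\ln(eL)\ln(1/\delta)$. In
expectation, the regret is of optimal order. We have not settled whether the
factor $\ln(eL)$ is needed for the expected violation, which leaves a gap of at
most $O(\sqrt{\ln\ln T})$. For $L>K/2$, our upper bounds hold but we do not claim
that they are optimal.

\end{document}
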